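\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pe}{\overline{P}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title[Minimizing the truncated relative risk]{Minimizing the Truncated
Relative Risk with No Assumption on the Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alquier showed that the relative risk of two estimators, truncated from
above, can be bounded empirically whatever the distribution of the data. We
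ask whether it can also be minimized in this generality. Consider $M$
parameters, $N$ observations and confidence $1-\eps$. A randomized estimator
reaches the usual rate $\sqrt{\log(M/\eps)/N}$ on average over its draw. A
single draw loses a factor $\sqrt{\min(M,1/\eps)}$ against a fixed
competitor, and a factor $\sqrt M$ against all competitors. Our lower bounds
match up to a factor $\log M$, and up to constants in wide ranges of $\eps$.
The single-draw rate comes from a PAC-Bayesian oracle inequality valid for
any loss and any prior. For convex losses, $M$ is replaced by the dimension
$d$. In least squares regression, this gives an estimator that is exactly
optimal for the true distribution deprived of a fraction of its mass of order
$d\sqrt{\log(2d)/N}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper deals with risk minimization when nothing is known about the
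tails of the loss. We begin with the setting.

\subsection{General notations}

The observations $Z_1,\dots,Z_N$ are independent, with an unknown common
distribution $P$ on a measurable space $\mathcal Z$. Their empirical measure
is $\Pe$. A \emph{model} is a measurable space $\Theta$ together with a
jointly measurable loss $(\theta,z)\mapsto\ell_\theta(z)\in\R$. The risk,
when it exists, is $R(\theta)=P(\ell_\theta)$.

A \emph{randomized estimator} is a probability kernel $\rho$ from
$\mathcal Z^N$ to $\Theta$, and $\tilde\theta$ denotes a draw from $\rho$.
The symbols $\PP$ and $\EE$ refer to the sample and to all the draws. The
letters $c,C$ denote positive numerical constants.

\begin{dfn}[Truncated relative risk \cite{Alq}]
For $b>0$ and $(\theta,\theta')\in\Theta^2$,
$$ T_b(\theta,\theta')=P\bigl[(\ell_\theta-\ell_{\theta'})\wedge b\bigr]
\in[-\infty,b]. $$
\end{dfn}

This is the quantity $R_\lambda$ of \cite{Alq}, with $b=N/\lambda$. It is
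always defined, and when the risks are finite,
$$ R(\theta)-R(\theta')=T_b(\theta,\theta')
+P(\ell_\theta-\ell_{\theta'}-b)_+ . $$
The last term may be due to events too rare to be observed. The first one
admits empirical upper bounds for every $P$ \cite[Theorem 1.3]{Alq}. Our
question is the following: \emph{is there an estimator $\tilde\theta$ that
makes $T_b(\tilde\theta,\theta')$ small for every competitor $\theta'$,
whatever $P$ may be?}

\begin{exm}[Empirical risk minimization fails]
Let $\Theta=\{0,1\}$ and $\ell_0=0$. Let $\ell_1(Z)=1-2N$ with probability
$1/(4N)$, and $\ell_1(Z)=1$ otherwise. Then $T_1(1,0)=1/2$. Yet the empirical
risk minimizer is $1$ with probability at least $1-e^{-1/4}$, for every $N$.
\end{exm}

A robust comparison of the two parameters repairs this example. With more
parameters, robust comparisons can form cycles in which every parameter is
beaten by the next one. These cycles turn out to determine the rates.

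\subsection{Statistical learning with unbounded losses}

The selection rule of \cite{Alq}, due to Catoni \cite{Cat}, adds up bounds
along chains of parameters. This is valid for differences of risks, but $T_b$
does not satisfy the triangle inequality. Accordingly, the oracle inequality
\cite[Theorem 3.2]{Alq} is stated for bounded losses.

Later work replaced boundedness by weaker conditions on $P$. The PAC-Bayesian
bounds of Alquier and Guedj \cite{AG} use moments. So do those of
Rodr\'iguez-G\'alvez, Rivasplata, Thobaben and Skoglund \cite{RRTS}, who
develop the truncation method and obtain a logarithmic dependence on the
confidence level. Gr\"unwald and Mehta \cite{GM} use a related upper
truncation in their witness condition, together with conditions on the lower
tail of the excess loss. Estimators based on robust pairwise comparisons were
built by Audibert and Catoni \cite{AC}, by Lugosi and Mendelson \cite{LM},
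and recently by Mendelson \cite{Men}, under moment or norm equivalence
conditions.

Some results need less, for particular losses. In regression, Mourtada,
Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} allow any design, with a
bounded conditional second moment of the response and a predictor outside
the linear model. The $\rho$-estimators of Baraud, Birg\'e and Sart
\cite{BBS} need no condition on $P$ for the Hellinger loss. Neither does the
scenario approach of Calafiore and Campi \cite{CC} to random convex
constraints, whose solution is feasible for all but a small fraction of the
population. To our knowledge, the question above has not been studied for a
general loss.

\subsection{Main tools}

Dividing the loss by $b$, we can take $b=1$ whenever only one level is
involved.

\begin{dfn}
For an integer $K\ge2$, let $\psi_K(x)=\max(1-K,\min(x,1))$ and
$$ r_K(\theta,\theta')=\Pe\bigl[\psi_K(\ell_\theta-\ell_{\theta'})\bigr]. $$
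\end{dfn}

Since $\psi_K(x)\ge x\wedge1$, the expectation of $r_K$ is at least $T_1$. A
larger $K$ allows a larger variance, but it rules out longer cycles.

\begin{lemma}\label{cycle}
If $1\le n\le K$ and $\theta_{n+1}=\theta_1$, then
$\sum_{j=1}^n r_K(\theta_j,\theta_{j+1})\le0$.
\end{lemma}

\begin{proof}
At each observation, the numbers $x_j=\ell_{\theta_j}-\ell_{\theta_{j+1}}$
add up to zero. If none is smaller than $1-K$, then $\psi_K(x_j)\le x_j$ for
all $j$. Otherwise $\sum_j\psi_K(x_j)\le(1-K)+(n-1)\le0$.
\end{proof}

Part (a) of the next lemma is a weighted form of a bound of Chv\'atal and
Szemer\'edi \cite{CS} on the Caccetta--H\"aggkvist problem. We claim no
novelty for it. Both parts are proved in subsection \ref{pgraph}.

\begin{lemma}\label{graph}
Consider a directed graph on a finite set $\mathcal V$, with no closed walk
of length between $1$ and $2h$. Let $\Gamma(v)$ be the set of out-neighbors
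of $v$, and let $(\log2)/h\le\alpha\le1$.
\begin{enumerate}
\item[(a)] Every probability $\sigma$ on $\mathcal V$ has a point $v$ in its
support such that $\sigma(\Gamma(v))\le\alpha$.
\item[(b)] For every finite measure $\mu$ with $\mu(\mathcal V)\ge1$, there
is a probability $q\le\mu/\alpha$ such that, for all measures $\sigma\le\mu$,
$$ \sum_v q(v)\,\sigma(\Gamma(v))\le2\alpha\max(1,\sigma(\mathcal V)). $$
\end{enumerate}
\end{lemma}

Finally, we quote a deviation inequality.

\begin{lemma}[Li, Long and Srinivasan \cite{LLS}]\label{LLS}
There is a numerical constant $c_0$ with the following property. Let
$\mathcal A$ be a countable class of measurable sets with VC-dimension at
most $V$, where $V\ge1$. Let $\eta,\eps\in(0,1)$ and $\nu\in(0,1/2]$ satisfy
$N\eta^2\nu\ge c_0[V\log(1/\nu)+\log(1/\eps)]$. Then, with probability at
least $1-\eps$, every $A\in\mathcal A$ satisfies
$|\Pe(A)-P(A)|\le\eta[\Pe(A)+P(A)+\nu]$, and therefore
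\begin{equation}\label{rel}
P(A)\ge(1-2\eta)\Pe(A)-\eta\nu .
\end{equation}
\end{lemma}

\subsection{A basic theorem}

If the truncated risk is integrated over the draw, our question has an easy
answer, given by the maximal lotteries of voting theory \cite{Fish}.

\begin{thm}\label{basic}
Let $|\Theta|=M$ and $b>0$. There is a randomized estimator $\rho$ such that,
for any $P$ and $\eps\in(0,1)$, with probability at least $1-\eps$,
$$ \max_{\theta'}\int T_b(\theta,\theta')\,\rho(d\theta)
\le b\sqrt{\frac{2\log(M^2/\eps)}{N}}. $$
\end{thm}

\begin{proof}
Take $b=1$. The matrix $r_2$ is antisymmetric, so the minimax theorem gives
$\rho$ with $\int r_2(\theta,\theta')\rho(d\theta)\le0$ for all $\theta'$.
Apply Hoeffding's inequality to each of the $M^2$ entries.
\end{proof}

Since $T_b$ takes both signs, this says little about the parameter that is
actually drawn. The rest of the paper is about that parameter.

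\subsection{Main results of the paper}

For $M$ parameters and $b=1$, we obtain the following rates at confidence
$1-\eps$, where $\delta=\sqrt{\log(M/\eps)/N}$.

\medskip
\begin{center}
\begin{tabular}{l|c|c}
 & losses in $[0,1]$ & arbitrary losses\\ \hline
average over the draw & $\delta$ & $\delta$\\
one draw, any fixed competitor & $\delta$ & $\delta\sqrt{\min(M,1/\eps)}$\\
one draw, all competitors at once & $\delta$ & $\delta\sqrt M$
\end{tabular}
\end{center}
\medskip

\noindent The rates for bounded losses are classical.

Section \ref{sdraw} gives a PAC-Bayesian oracle inequality for one draw, in
an arbitrary model. Section \ref{sconvex} treats all competitors and all
levels $b$ at once, in finite unions of convex models. Section \ref{slower}
gives lower bounds, which show that the extra factors in the table cannot be
avoided. Section \ref{proofs} contains the proofs. The Appendix interprets
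the truncated risk in terms of trimmed distributions.

\section{A PAC-Bayesian oracle inequality for a single draw}\label{sdraw}

\subsection{The estimator}

Fix a prior $\pi$ on $\Theta$ and $\eps\in(0,1)$, and take $b=1$. Put
$$ \alpha=\frac\eps4,\qquad
K=2\Bigl\lceil\frac{\log2}\alpha\Bigr\rceil\le\frac8\eps,\qquad
p(k)=2\sqrt{\frac{K[2k+\log(1/\alpha)]}N}. $$
Here $p(k)$ is a penalty for the complexity level $k$. Let $\bar k$ be the
largest integer $k\ge1$ with $2p(k)<1$. If there is none, the bound below is
trivial and any estimator will do. Put $H=e^{\bar k}$ and
$n=\lceil36H^3/\alpha^4\rceil$.

\begin{dfn}\label{est1}
Draw $\vartheta_1,\dots,\vartheta_n$ from $\pi$, independently of each other
and of the sample. On $\mathcal V=\{1,\dots,n\}\times\{1,\dots,\bar k\}$, put
$\mu(j,k)=e^k/n$ and
$$ (j,k)\to(j',k')\iff r_K(\vartheta_j,\vartheta_{j'})>p(k')-p(k). $$
The penalties cancel along closed walks, so by Lemma \ref{cycle} there is no
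closed walk of length at most $K$. Let $q$ be given by Lemma \ref{graph}(b),
one choice being fixed for each of the finitely many possible graphs. Draw
$(\tilde\jmath,\tilde k)$ from $q$ and put
$\tilde\theta=\vartheta_{\tilde\jmath}$.
\end{dfn}

\subsection{Theoretical bound}

\begin{thm}\label{draw}
Take any model, any prior $\pi$, any $b>0$ and any $\eps\in(0,1)$. Let
$\tilde\theta$ be the estimator of Definition \ref{est1} for the loss
$\ell/b$. Let $\rho'$ be any randomized estimator having a jointly measurable
density with respect to $\pi$. Draw $\tilde\theta'$ from $\rho'$,
independently of the other draws given the sample. Then for any $P$, with
probability at least $1-\eps$,
$$ T_b(\tilde\theta,\tilde\theta')\le16\,b\,
\sqrt{\frac{\log_+\frac{d\rho'}{d\pi}(\tilde\theta')+\log\frac6\eps}{N\eps}}. $$
\end{thm}

See subsection \ref{pdraw} for the proof.

\begin{rmk}[Comparison with empirical bounds]
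Bounds for a single draw go back to \cite{BF,Cat}. The one in
\cite[Theorem 1.3]{Alq} has the same left-hand side as ours. Its right-hand
side contains an empirical comparison of the two draws and the complexities
of both. Here only the complexity of the competitor remains, and
$\tilde\theta$ does not depend on $\rho'$.
\end{rmk}

\begin{rmk}[Model selection]
For a countable $\Theta$, take $\rho'=\delta_{\theta'}$, which gives the
complexity $\log(1/\pi(\theta'))$. For submodels with priors $\pi^i$ and
weights $w_i$, take $\pi=\sum_iw_i\pi^i$. The complexity is then at most
$\log_+(d\rho'/d\pi^i)+\log(1/w_i)$, for any $i$ such that $\rho'\ll\pi^i$.
\end{rmk}

\section{Application to convex models: all competitors at once}\label{sconvex}

\subsection{The estimator}

In this section, $\Theta$ is the disjoint union of nonempty compact convex
sets $\Theta_i\subset\R^{d_i}$, $1\le i\le m$. For every $z$, the function
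$\theta\mapsto\ell_\theta(z)$ is convex and continuous on each $\Theta_i$. We
put
$$ D=\sum_{i=1}^m(d_i+1) $$
and assume $D\ge2$. Thus $D=d+1$ for one convex model, and $D=M$ for a finite
model.

\begin{dfn}\label{est2}
Fix $\eta\in(0,1/10]$. For a real function $e$ of the observation, put
$$ \Pl(e)=\int_0^\infty\varphi\bigl(\Pe(e>u)\bigr)\,du,\qquad
\varphi(p)=\Bigl((1-2\eta)p-\frac{3\eta}D\Bigr)_+ . $$
The estimator $\hat\theta$ is a maximizer over $\Theta$ of
$$ W(\theta)=\inf_{\theta'\in\Theta,\ b>0}\
\frac1b\,\Pl\bigl(b-\ell_\theta+\ell_{\theta'}\bigr). $$
\end{dfn}

We use $\Pl(e)$ as a lower confidence bound for $P(e_+)$, in view of the
identity
\begin{equation}\label{layer}
b-T_b(\theta,\theta')=P(b-\ell_\theta+\ell_{\theta'})_+
=\int_0^\infty P(\ell_\theta-\ell_{\theta'}<b-u)\,du .
\end{equation}
As a function of $(e(Z_1),\dots,e(Z_N))\in\R^N$, the quantity $\Pl(e)$ is
continuous, nondecreasing and positively homogeneous. In particular, $W$ is a
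countable infimum of functions that are continuous in $\theta$ and measurable
in the sample. A measurable maximizer therefore exists
\cite[Theorem 14.37]{RW}.

\subsection{Theoretical bound}

\begin{thm}\label{convex}
Let $P$ be arbitrary and $\eps\in(0,1)$.

\emph{(i)} Assume that for each pair $(i,j)$ the sets
$\{z:\ell_\theta(z)-\ell_{\theta'}(z)<s\}$, where $\theta\in\Theta_i$,
$\theta'\in\Theta_j$ and $s\in\R$, form a class of VC-dimension at most $V$,
with $V\ge1$. If
$$ N\eta^2\ge3c_0D\bigl[V\log D+\log(1/\eps)\bigr], $$
then, with probability at least $1-\eps$,
$$ T_b(\hat\theta,\theta')\le5\eta b\qquad
\text{for all }\theta'\in\Theta\text{ and all }b>0. $$

\emph{(ii)} Without this assumption, fix $b>0$. Let $G\subset\mathcal Z$
satisfy $P(G^c)\le\eta/D$. Let $\mathcal N\subset\Theta$ be a finite set such
that, for every $\theta$, some $\bar\theta\in\mathcal N$ satisfies
$|\ell_\theta-\ell_{\bar\theta}|\le\eta b$ on $G$. If
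$N\eta^2\ge3c_0D\log(D|\mathcal N|/\eps)$, then, with probability at least
$1-\eps$, we have $T_b(\hat\theta,\theta')\le9\eta b$ for all $\theta'$.
\end{thm}

See subsection \ref{pconvex} for the proof. The assumption in (i) concerns
the model only. For a finite model it always holds with $V=1$, since the sets
are nested.

\begin{rmk}[Arbitrary convex losses]
By uniform continuity, sets $G$ and $\mathcal N$ as in (ii) exist for every
$P$, and the estimator does not need to know them. Suppose that $m=1$, that
$\Theta$ lies in a ball of radius $r$ in $\R^d$, and that the loss is
$\Lambda$-Lipschitz in $\theta$ with probability at least $1-\eta/D$. Then one
can take $\log|\mathcal N|\le d\log(1+2r\Lambda/(\eta b))$. So $P$ enters only
through the logarithm of a quantile of the Lipschitz constant.
\end{rmk}

\subsection{Least squares regression}

In a convex model, a bound for all levels $b$ means that $\hat\theta$ is the
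exact solution of a slightly trimmed problem (Lemma \ref{dual} in the
Appendix). Here is the statement for regression, where compactness is not
needed.

\begin{cor}\label{ls}
Let $\eps\in(0,1)$ and assume that
$$ \tau=C\sqrt{\frac{d\,[d\log(2d)+\log(1/\eps)]}N}\le\frac12 . $$
There is an estimator $\hat\theta\in\R^d$ with the following property. For
any distribution $P$ of $(X,Y)\in\R^d\times\R$ with finite second moments,
with probability at least $1-\eps$, there is a probability measure
$Q\le P/(1-\tau)$ such that
$$ \hat\theta\in\arg\min_{\theta\in\R^d}
Q\bigl[(Y-\langle\theta,X\rangle)^2\bigr]. $$
\end{cor}

The moments only serve to define the risk, and $\tau$ does not depend on
them. Note that $Q$ is obtained by \emph{removing} mass from $P$ and
normalizing. If adding mass were allowed, every $\theta$ would qualify. The
same proof applies to the loss $\|\theta-z\|^2$. For any integrable
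distribution on $\R^d$, it gives a point whose zonoid depth \cite{KM} is at
least $1-\tau$.

\section{Optimality of the rates}\label{slower}

\begin{dfn}
Let $\mathcal S(M,N,\eps)$ be the infimum of the numbers $\tau$ such that
every model with $M$ parameters has a randomized estimator satisfying
$$ \sup_P\max_{\theta'}\PP\bigl(T_1(\tilde\theta,\theta')>\tau\bigr)\le\eps . $$
Define $\mathcal U(M,N,\eps)$ in the same way from the condition
$$ \sup_P\PP\Bigl(\max_{\theta'}T_1(\tilde\theta,\theta')>\tau\Bigr)\le\eps . $$
\end{dfn}

\begin{thm}\label{rates}
Let $M\ge2$, $N\ge1$ and $0<\eps\le1/100$. Put
$\omega(g)=\min\bigl(1,\sqrt{g\log(M/\eps)/N}\,\bigr)$. Then
\begin{align}
c\,\frac{1+|\log(M\eps)|}{\log(M/\eps)}\ \omega\Bigl(M\wedge\frac1\eps\Bigr)
&\le\mathcal S(M,N,\eps)\le C\,\omega\Bigl(M\wedge\frac1\eps\Bigr),\label{S}\\
c\,\frac{\log(1/\eps)}{\log(M/\eps)}\ \omega(M)
&\le\mathcal U(M,N,\eps)\le C\,\omega(M).\label{U}
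\end{align}
The lower bound in \eqref{U}, with $M=d+1$, also holds for some convex model
of dimension $d$ whose loss is linear in the parameter and for which
$V\le d+1$.
\end{thm}

See subsection \ref{plower} for the proof. The two sides always agree up to
a factor of order $\log M$. They agree up to a constant in \eqref{S} when
$\eps\ge M^{-1/2}$ or $\eps\le M^{-2}$, and in \eqref{U} when $\eps\le1/M$.

\begin{rmk}[Confidence level]
By \eqref{S}, no estimator can remove the factor $\eps^{-1/2}$ from Theorem
\ref{draw}. This contrasts with Theorem \ref{basic} and with the empirical
single-draw bound of \cite{Alq}, which are both logarithmic in $1/\eps$.
\end{rmk}

\begin{rmk}[Size of the model]
The cost of competing with all parameters is polynomial in $M$ even at fixed
accuracy and confidence. Take $g=k\ge2$ and $s=1$ in Lemma \ref{coins} below,
so that $M=k^2$. If $N\le\sqrt M$, then for every estimator and some $P$,
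$\max_{\theta'}T_1(\tilde\theta,\theta')\ge1/108$ with probability at least
$1/8$.
\end{rmk}

\begin{rmk}[Dimension]
The last assertion of Theorem \ref{rates} shows that the product
$D\log(1/\eps)$ in Theorem \ref{convex} is necessary even for one convex
model. It cannot be replaced by the sum $D+\log(1/\eps)$ familiar from
sub-Gaussian estimation.
\end{rmk}

\section{Conclusion}

The truncated relative risk can be minimized for every distribution. The
price depends on how the estimator is judged, a distinction that does not
affect the rates for bounded losses.

Our estimators are not designed to be computed efficiently. When moment or
margin conditions are known to hold, the methods cited in the Introduction
can give better bounds on the untruncated risk.

Three points are left open. The first is the factor of order at most $\log M$
in the remaining ranges of Theorem \ref{rates}. The second is the dependence
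on $d$ for convex models with $V$ of order $d$: at fixed confidence and up to
logarithms, it lies between $\sqrt{d/N}$ and $d/\sqrt N$. The third is whether
the logarithmic dependence on $P$ in Theorem \ref{convex}(ii) can be removed.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{graph}}\label{pgraph}

\begin{proof}
(a) The function
$\sigma\mapsto\min_{v\in\operatorname{supp}\sigma}\sigma(\Gamma(v))$ is upper
semicontinuous on the simplex. Let $a$ be its maximum, attained at $\sigma$.
We must show that $a\le(\log2)/h$, and may assume $a>0$. Delete the vertices
outside the support of $\sigma$.

Let $A_j=A_j(v)$ be the set of endpoints of walks from $v$ of length between
$1$ and $j$. Then $\sigma(A_1)\ge a$. The maximality of $a$, applied to
$\sigma(\cdot\,|A_j)$, gives $w\in A_j$ with
$\sigma(\Gamma(w)\cap A_j)\le a\sigma(A_j)$. Since $\sigma(\Gamma(w))\ge a$,
$$ \sigma(A_{j+1})\ge\sigma(A_j)+a\bigl(1-\sigma(A_j)\bigr). $$
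Hence $\sigma(A_h(v))\ge1-e^{-ah}$ for every $v$. The relations $w\in A_h(v)$
and $v\in A_h(w)$ cannot hold together, so each has
$\sigma\otimes\sigma$-probability at most $1/2$. Thus $1-e^{-ah}\le1/2$.

(b) First let $\sigma\le\mu$ be a probability, and put
$A=\{v:\sigma(\Gamma(v))\le2\alpha\}$. If $\sigma(A)<\alpha$, then every
$v\notin A$ satisfies
$\sigma(\Gamma(v)\,|A^c)\ge\sigma(\Gamma(v))-\sigma(A)>\alpha$, which
contradicts (a). So $q=\sigma(\cdot\,|A)$ satisfies $q\le\mu/\alpha$ and
$\sum_vq(v)\sigma(\Gamma(v))\le2\alpha$.

This expression is bilinear in $(q,\sigma)$. By the minimax theorem, one
probability $q\le\mu/\alpha$ works for all probabilities $\sigma\le\mu$. If
$\sigma\le\mu$ has mass less than one, it is dominated by such a probability.
If its mass exceeds one, normalize it.
\end{proof}

\subsection{Proof of Theorem \ref{draw}}\label{pdraw}

\begin{proof}
Take $b=1$. Write $f=d\rho'/d\pi$ and
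$\kappa(\theta')=\max(1,\lceil\log_+f(\theta')\rceil)$, so that
$f\le e^\kappa$. Both depend on the sample. Put
$\kappa'=\kappa(\tilde\theta')$. Since
$\kappa'\le1+\log_+f(\tilde\theta')$ and $K\le8/\eps$,
$$ 2p(\kappa')\le16\sqrt{\frac{\log_+f(\tilde\theta')+1+\frac12\log\frac4\eps}{N\eps}},
\qquad\text{and}\qquad 1+\tfrac12\log\tfrac4\eps\le\log\tfrac6\eps . $$
So it suffices to prove $T_1(\tilde\theta,\tilde\theta')\le2p(\kappa')$. This
is automatic if $2p(\kappa')\ge1$. Otherwise $\kappa'\le\bar k$, and the
inequality holds outside the two events
\begin{align*}
E_1&=\bigl\{\kappa'\le\bar k,\ T_1(\tilde\theta,\tilde\theta')>
\bigl(r_K(\tilde\theta,\tilde\theta')+p(\tilde k)+p(\kappa')\bigr)_+\bigr\},\\
E_2&=\bigl\{\kappa'\le\bar k,\ r_K(\tilde\theta,\tilde\theta')>
p(\kappa')-p(\tilde k)\bigr\}.
\end{align*}

\textbf{Step 1: $\PP(E_1)\le\alpha$.} Fix $\theta,\theta'$ with
$T_1(\theta,\theta')>0$. The function
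$e=1-\psi_K(\ell_\theta-\ell_{\theta'})$ takes values in $[0,K]$ and satisfies
$P(e)\le1-T_1(\theta,\theta')\le1$. Hence $P(e^2)\le K$. For $0<s\le1$,
Bernstein's inequality gives
$$ \PP\bigl(T_1(\theta,\theta')>r_K(\theta,\theta')+s\bigr)
\le\PP\bigl(\Pe(e)-P(e)>s\bigr)\le\exp\Bigl(-\frac{Ns^2}{4K}\Bigr). $$
For $s=p(k)+p(k')$ with $k,k'\le\bar k$, the right-hand side is at most
$\alpha^2\exp(-2k-2k')$.

Given the sample, the pairs $(\tilde\theta,\tilde k)$ and
$(\tilde\theta',\kappa')$ are independent. As $q\le\mu/\alpha$, the
conditional probability of $\{\tilde\theta\in A,\tilde k=k\}$ is at most
$\exp(k)\pi(A)/\alpha$. That of $\{\tilde\theta'\in A,\kappa'=k'\}$ is at most
$\exp(k')\pi(A)$. By Fubini's theorem,
$$ \PP(E_1)\le\sum_{k,k'\ge1}\alpha\exp(-k-k')\le\alpha . $$

\textbf{Step 2: $\PP(E_2)\le3\alpha$.} In this step we condition on the
sample. For $v=(j,k)\in\mathcal V$, put
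$$ B_v=\bigl\{\theta':\kappa(\theta')\le\bar k,\
r_K(\vartheta_j,\theta')>p(\kappa(\theta'))-p(k)\bigr\}, $$
so that $\PP(E_2)=\EE\sum_vq(v)\rho'(B_v)$. Define a measure $\sigma\le\mu$
on $\mathcal V$ by
$\sigma(j',k')=f(\vartheta_{j'})\one\{\kappa(\vartheta_{j'})=k'\}/n$. Then
$$ \sigma(\Gamma(v))=\frac1n\sum_{j'=1}^n
f(\vartheta_{j'})\one\{\vartheta_{j'}\in B_v\}. $$
Given $\vartheta_j$, the terms with $j'\ne j$ are independent, lie in $[0,H]$
and have mean $\rho'(B_v)\le1$. Their variances are thus at most $H$, and
$$ \EE\bigl(\rho'(B_v)-\sigma(\Gamma(v))\bigr)_+
\le\frac1n+\sqrt{\frac Hn}\le2\sqrt{\frac Hn}. $$
In the same way, $\EE\max(1,\sigma(\mathcal V))\le1+\sqrt{H/n}$. We now use
Lemma \ref{graph}(b), with $q\le\mu/\alpha$ and $\mu(\mathcal V)\le2H$:
$$ \PP(E_2)\le2\alpha\Bigl(1+\sqrt{\frac Hn}\Bigr)
+\frac{4H}\alpha\sqrt{\frac Hn}
\le2\alpha+\frac{6H}\alpha\sqrt{\frac Hn}\le3\alpha . $$
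The two steps give a total probability of at most $4\alpha=\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{convex} and Corollary \ref{ls}}\label{pconvex}

The main step is deterministic: some parameter passes all the empirical
comparisons. The idea of combining a fixed point with Carath\'eodory's
theorem comes from Greenberg's theorem on supermajority voting \cite{Gre}.

\begin{lemma}\label{exist}
For every sample, $\max_\theta W(\theta)\ge1-5\eta$.
\end{lemma}

\begin{proof}
We identify functions of the observation with vectors of $\R^N$.

\textbf{Step 1.} Suppose that $e_1+\dots+e_n\ge1$ coordinatewise, with
$n\le D$. Then $\sum_k\min((e_k)_+,1)\ge1$ as well. Restricting the integral
that defines $\Pl$ to $[0,1]$, we get
\begin{equation}\label{super}
\sum_{k=1}^n\Pl(e_k)\ge\sum_{k=1}^n
\Bigl\{(1-2\eta)\Pe\bigl[\min((e_k)_+,1)\bigr]-\frac{3\eta}D\Bigr\}
\ge1-5\eta .
\end{equation}

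\textbf{Step 2.} For $\theta\in\Theta_i$, let
$[\theta]\in\prod_j\R^{1+d_j}$ have $i$-th block $(1,\theta)$ and all other
blocks zero. Let $\mathcal C$ be the convex hull of these points. It is
compact, of dimension at most $D-1$. Each $y\in\mathcal C$ can be written as a
convex combination $\sum_i\lambda_i[\theta_i]$ with $\theta_i\in\Theta_i$. The
point $y$ determines $\lambda$, and it determines $\theta_i$ when
$\lambda_i>0$. Put $F(y)=\sum_i\lambda_i\ell_{\theta_i}\in\R^N$. Each
coordinate of $F$ is a sum of perspective functions of bounded continuous
convex functions, so it is continuous and convex on $\mathcal C$.

We claim that some $y\in\mathcal C$ satisfies
\begin{equation}\label{fix}
\Pl\bigl(b-F(y)+F(y')\bigr)\ge(1-5\eta)b
\qquad\text{for all }y'\in\mathcal C,\ b>0 .
\end{equation}
Otherwise $\mathcal C$ is covered by finitely many relatively open sets
$$ U_k=\bigl\{y:\Pl\bigl(b_k-F(y)+F(y_k)\bigr)<(1-5\eta)b_k\bigr\}. $$
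Let $(\chi_k)$ be a continuous partition of unity subordinate to this cover.
By Brouwer's theorem, the map $y\mapsto\sum_k\chi_k(y)y_k$ has a fixed point
$y$. By Carath\'eodory's theorem, $y$ is a convex combination
$\sum_{k\in J}a_ky_k$, where $|J|\le D$, and where $a_k>0$ and $y\in U_k$ for
all $k\in J$. Put
$$ \bar b=\sum_{k\in J}a_kb_k,\qquad
e_k=\frac{a_k}{\bar b}\bigl(b_k-F(y)+F(y_k)\bigr). $$
The convexity of $F$ gives $\sum_{k\in J}e_k\ge1$. The homogeneity of $\Pl$
gives $\sum_{k\in J}\Pl(e_k)<1-5\eta$. This contradicts \eqref{super} and
proves the claim.

\textbf{Step 3.} Let $y=\sum_i\lambda_i[\theta_i]$ satisfy \eqref{fix}, and
choose $i$ with $\lambda_i>0$. For $\theta'\in\Theta$, the point
$y'=\lambda_i[\theta']+\sum_{j\ne i}\lambda_j[\theta_j]$ belongs to
$\mathcal C$. By convexity,
$F(y')-F(y)\le\lambda_i(\ell_{\theta'}-\ell_{\theta_i})$. Apply \eqref{fix} at
level $\lambda_ib$. As $\Pl$ is nondecreasing and homogeneous, we obtain
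$\Pl(b-\ell_{\theta_i}+\ell_{\theta'})\ge(1-5\eta)b$. Thus
$W(\theta_i)\ge1-5\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
(i) Write $x=\ell_\theta-\ell_{\theta'}$. For each of the $m^2\le D^2$ pairs
$(i,j)$, apply Lemma \ref{LLS} with $\nu=1/D$ and with $\eps/D^2$ in place of
$\eps$. With probability at least $1-\eps$,
\begin{equation}\label{sets}
P(x<s)\ge\varphi\bigl(\Pe(x<s)\bigr)
\end{equation}
for all rational $s$ and all $\theta,\theta'$ in a countable dense subset of
$\Theta$.

This extends to all $\theta,\theta',s$. Indeed, choose a rational $s'<s$ with
$\Pe(x<s')=\Pe(x<s)$, and functions $x_n$ of the countable family that
converge pointwise to $x$. Then $\liminf\Pe(x_n<s')\ge\Pe(x<s)$, while
$\limsup P(x_n<s')\le P(x\le s')\le P(x<s)$.

By \eqref{layer}, \eqref{sets} and Lemma \ref{exist},
$$ b-T_b(\hat\theta,\theta')
\ge\Pl(b-\ell_{\hat\theta}+\ell_{\theta'})\ge(1-5\eta)b . $$

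(ii) Apply Lemma \ref{LLS}, with $V=1$ and $\nu=1/D$, to the single set $G^c$
and to each of the $|\mathcal N|^2$ nested families
$(G\cap\{\bar x<s\})_{s\in\mathbb Q}$, where
$\bar x=\ell_{\bar\theta}-\ell_{\bar\theta'}$. With probability at least
$1-\eps$, inequality \eqref{rel} holds for all these sets, and by monotone
limits for all real $s$. In particular $(1-2\eta)\Pe(G^c)\le2\eta/D$.

Every $x=\ell_\theta-\ell_{\theta'}$ is within $2\eta b$ of some $\bar x$ on
$G$. Therefore
\begin{align*}
P(x<s)&\ge P\bigl(G\cap\{\bar x<s-2\eta b\}\bigr)\\
&\ge(1-2\eta)\Pe\bigl(G\cap\{x<s-4\eta b\}\bigr)-\eta/D\\
&\ge(1-2\eta)\Pe(x<s-4\eta b)-3\eta/D .
\end{align*}
Put $b'=(1-4\eta)b$. By \eqref{layer} and Lemma \ref{exist},
\[ b-T_b(\hat\theta,\theta')\ge\Pl(b'-\ell_{\hat\theta}+\ell_{\theta'})
\ge(1-5\eta)b'\ge(1-9\eta)b . \qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary \ref{ls}]
Take $\Theta=\R^d$, $D=d+1$ and $\eta=\tau/5$. For fixed $z$, the condition
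$\ell_\theta(z)-\ell_{\theta'}(z)<s$ is a polynomial inequality of degree two
in the $2d+1$ variables $(\theta,\theta',s)$. A class defined by one such
inequality has VC-dimension at most a constant times the number of variables
\cite{GJ}. So if $C$ is large enough, \eqref{sets} holds on all of $\R^d$ with
probability at least $1-\eps$. Its proof did not use compactness.

Fix the sample. The space $\R^d$ is covered by finitely many polyhedra, on
each of which every residual $Y_n-\langle\theta,X_n\rangle$ is either
nonnegative or nonpositive. Each polyhedron is the sum of a polytope and of
its recession cone. Adding a vector of this cone does not decrease the
absolute value of any residual. Hence there is a closed ball $B$ such that
every $\theta'\in\R^d$ has some $\theta''\in B$ with
$\ell_{\theta''}\le\ell_{\theta'}$ on the sample.

The infimum defining $W$ is then the same over $B$ and over $\R^d$. Lemma
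\ref{exist}, applied to $B$, shows that $W\ge1-\tau$ at some point. Let
$\hat\theta$ maximize $W$ on the smallest centered ball of integer radius that
contains such a point. As in the proof of Theorem \ref{convex}(i),
$T_b(\hat\theta,\theta')\le\tau b$ for all $\theta'$ and $b$. Lemma \ref{dual}
concludes.
\end{proof}

\subsection{Proof of Theorem \ref{rates}}\label{plower}

We use a model made of $g$ layers of $k$ parameters, arranged in a circle.

\begin{dfn}
Let $g\ge2$ and $k\ge1$. Put
$\Theta=(\mathbb Z/g\mathbb Z)\times\{1,\dots,k\}$ and
$\mathcal Z=(\mathbb Z/g\mathbb Z)\times\{0,1\}^k$. For $z=(J,\xi)$, put
$$ \ell_{(j,a)}(z)=\begin{cases}
(J-j)\bmod g\ \in\{1,\dots,g-1\}&\text{if }j\ne J,\\
g\,\xi_a&\text{if }j=J.\end{cases} $$
\end{dfn}

The difference between consecutive layers is
$$ \ell_{(j,a)}-\ell_{(j+1,a')}
=1-g(1-\xi_a)\one\{J=j\}-g\,\xi_{a'}\one\{J=j+1\}. $$
It never exceeds one, so the truncation does not affect it. Let $J$ be
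uniform and, given $J=j$, let the $\xi_a$ be independent Bernoulli variables
with parameters $p_{(j,a)}$. Then
\begin{equation}\label{diff}
T_1\bigl((j,a),(j+1,a')\bigr)=p_{(j,a)}-p_{(j+1,a')} .
\end{equation}
Each of these coins is tossed only about $N/g$ times.

\begin{lemma}\label{coins}
Let $s\ge1$ be such that $t=\log(s\sqrt k)>0$. Put
$$ L=t+\log(4gk),\qquad
\gamma=\frac t{12L}\min\Bigl(1,\sqrt{\frac{gL}N}\Bigr). $$
For every randomized estimator in this model, there are a distribution $P$
and a set $\Theta'$ of at most $g$ parameters such that
$$ \PP\bigl(\exists\,\theta'\in\Theta':\
T_1(\tilde\theta,\theta')\ge\gamma\bigr)\ge\frac1{8s^2}. $$
\end{lemma}

\begin{proof}
Mark the parameters independently, each with odds $k^{-1/2}$ of being marked.
Put $p_v=1/2-\gamma$ if $v$ is marked and $p_v=1/2$ otherwise. The likelihood
factorizes over $v$. So given the sample, the marks are still independent,
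with odds $k^{-1/2}\exp(\Lambda_v)$, where
$$ \Lambda_{(j,a)}=\sum_{n=1}^N\one\{J_n=j\}
\log\bigl(1-2\gamma(2\xi_{n,a}-1)\bigr). $$

Given the marks, the terms of this sum are independent. Since
$\gamma\le1/12$, each is bounded in absolute value by $4\gamma$, has second
moment at most $16\gamma^2/g$, and has a mean of absolute value at most
$4\gamma^2/g$. Put $u=\log(4gk)$. By Bernstein's inequality and a union bound,
with probability at least $1-2gke^{-u}=1/2$,
$$ \max_v|\Lambda_v|\le\frac{4N\gamma^2}g+\sqrt{\frac{32N\gamma^2u}g}
+\frac{8\gamma u}3
\le\Bigl(\frac1{36}+\frac{\sqrt{32}}{12}+\frac29\Bigr)t\le t . $$

Condition on a sample for which $\max_v|\Lambda_v|\le t$, and on the draw
$\tilde\theta=(j,a)$, which is independent of the marks given the sample. All
the odds lie between $1/(sk)$ and $s$. Thus $\tilde\theta$ is unmarked with
probability at least $1/(1+s)$. Independently, layer $j+1$ contains a mark
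with probability at least
$$ 1-\Bigl(1+\frac1{sk}\Bigr)^{-k}\ge1-\frac1{1+1/s}=\frac1{1+s}. $$
Unconditionally, both events occur with probability at least
$1/(2(1+s)^2)\ge1/(8s^2)$. The same bound then holds for some fixed marking.
Let $\Theta'$ contain one marked parameter from each layer that has one, and
use \eqref{diff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
\textbf{Upper bounds.} Clearly $\mathcal S\le\mathcal U\le1$. Theorem
\ref{convex}(i), with $D=M$ and $V=1$, gives $\mathcal U\le C\omega(M)$. (If
the required $\eta$ exceeds $1/10$, use $\mathcal U\le1$.) Theorem
\ref{draw}, with $\pi$ uniform and $\rho'=\delta_{\theta'}$, gives
$\mathcal S\le C\omega(1/\eps)$.

\textbf{Lower bound in \eqref{U}.} Apply Lemma \ref{coins} with $g=M$, $k=1$
and $s^2=1/(9\eps)$. Then $1/(8s^2)>\eps$, so $\mathcal U\ge\gamma$. As
$\eps\le1/100$, we have
$\frac14\log\frac1\eps\le t\le\frac12\log\frac1\eps$. Hence $L$ is of order
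$\log(M/\eps)$, and the bound follows.

\textbf{Lower bound in \eqref{S}.} Take
$$ g=\min\Bigl(M,\Bigl\lfloor\frac1{50\eps}\Bigr\rfloor\Bigr)\ge2,\qquad
k=\Bigl\lfloor\frac Mg\Bigr\rfloor,\qquad s^2=\frac1{9g\eps}\ge\frac{50}9 . $$
Add copies of a parameter to reach $M$ parameters. By Lemma \ref{coins}, one
fixed $\theta'\in\Theta'$ satisfies
$\PP(T_1(\tilde\theta,\theta')\ge\gamma)\ge1/(8gs^2)>\eps$. So
$\mathcal S\ge\gamma$.

If $g=M$, then $M\eps\le1/50$ and $2t=\log(1/(9M\eps))$. If $g<M$, then
$M\eps>1/50$, $50/9\le s^2\le100/9$ and
$\max(1,25M\eps)\le k\le100M\eps$. In both cases, $t$ is of order
$1+|\log(M\eps)|$. Since $M/2\le gk\le M$, it follows that $L$ is of order
$\log(M/\eps)$. Finally, $g$ is of order $M\wedge(1/\eps)$, and the bound
follows.

\textbf{The convex model.} Start from the model with $g=d+1$ and $k=1$, whose
losses we denote by $\ell_j$. For $\lambda$ in the simplex of $\R^g$, put
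$\ell_\lambda=g\sum_j\lambda_j\ell_j$. Given an estimator $\tilde\lambda$, let
$j$ be the first index with $\tilde\lambda_j\ge1/g$. This defines an estimator
in the finite model. For any $j'$, moving mass $1/g$ from $j$ to $j'$ gives a
point $\lambda'$ of the simplex with
$\ell_{\tilde\lambda}-\ell_{\lambda'}=\ell_j-\ell_{j'}$. The lower bound in
\eqref{U} therefore carries over.

Finally, $\ell_j(z)=\xi+((J-\xi-j)\bmod g)$. Differences of losses thus depend
on $z$ only through $J-\xi\in\mathbb Z/g\mathbb Z$, and $V\le g$.
\end{proof}

\appendix
\section{Truncating the risk and trimming the distribution}

For one competitor, the next lemma is the usual duality for the conditional
value at risk \cite{RU}. Convexity allows the same trimming to be used for
all competitors.

\begin{lemma}\label{dual}
Let $\Theta$ be convex, let $\theta\mapsto\ell_\theta(z)$ be convex for every
$z$, and let each $\ell_\theta$ be $P$-integrable. For $\theta\in\Theta$ and
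$\tau\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $T_b(\theta,\theta')\le\tau b$ for all $\theta'\in\Theta$ and all
$b>0$;
\item[(b)] $\theta$ minimizes $\theta'\mapsto Q(\ell_{\theta'})$ for some
probability measure $Q\le P/(1-\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures in (b) are those of the form $wP/(1-\tau)$, with $w$ in
$$ \mathcal W=\{w\in L^\infty(P):0\le w\le1,\ P(w)=1-\tau\}. $$
Write $x=\ell_\theta-\ell_{\theta'}$. Integrating the inequality
$x\wedge b\le wx+(1-w)b$ shows that (b) implies (a).

Assume (a) and fix $\theta'$. Let $b$ be a $(1-\tau)$-quantile of $x$. Choose
$w\in\mathcal W$ equal to $1$ on $\{x<b\}$ and to $0$ on $\{x>b\}$. If
$b\le0$, then $wx\le0$. If $b>0$, then
$P(wx)=T_b(\theta,\theta')-\tau b\le0$. Hence
$$ \sup_{\theta'}\ \min_{w\in\mathcal W}
P\bigl[w(\ell_\theta-\ell_{\theta'})\bigr]\le0 . $$
The set $\mathcal W$ is convex and weak-$*$ compact. The expression above is
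linear and weak-$*$ continuous in $w$, and concave in $\theta'$. By Fan's
minimax theorem \cite{Fan}, the supremum and the minimum can be exchanged,
which gives (b).
\end{proof}

\end{document}
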